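\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\EL}{\operatorname{EL}}
\newcommand{\HL}{\operatorname{HL}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Ward's Dendrogram Remains Random for Uniform Data on the Line, with an Application to Local Half-Region Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local half-region depth is turned into a clustering of curves by applying Ward's method to a depth similarity. We ask whether such a dendrogram settles down as the sample grows. To our knowledge this was unknown even for ordinary Ward clustering of a uniform sample on an interval. We prove that in this case it does not: for every $k\ge2$, every subsequential limit law of each boundary of the $k$-cluster solution is absolutely continuous. For an arbitrary density on the line, no boundary can approach a point near which the density is positive and Lipschitz faster than a fixed power of $1/\log n$. Both results also hold for average linkage.

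We then consider one or two groups of non-crossing curves, with within-group distances at most the localization threshold and between-group distances above it. The population depth dissimilarities reduce exactly to a uniform sample, and Ward's method misclassifies a non-vanishing fraction of two such groups however far apart they are. With the sample similarity and random tie-breaking, the dendrogram again has no deterministic limit.
\end{abstract}

\section{Introduction}
\label{SecIntroduction}

Local depth was introduced by \citet{AR11} to describe distributions with several centers. \citet{A15} carried it over to functional data by localizing the half-region depth of \citet{LR11}. The three data analyses of that paper share one procedure. A similarity between curves is computed from the local depth, it is converted to a dissimilarity by the transformation of \citet{G66}, and groups are read from the dendrogram of \citet{W63}. To interpret these groups one would like to know that they estimate a feature of the population.

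Guarantees of this kind exist for other methods. Optimal $k$-means partitions converge when the population optimum is unique, and they do so at rate $n^{-1/2}$ under regularity conditions \citep{H78,P81,P82}. Modal clustering by multivariate local depth is consistent \citep{F23}. Single linkage has a convergence theory \citep{H81,CM10}.

Less is known about Ward's method and average linkage. \citet{H85} discusses the failure of the standard linkages to find high density regions, which leaves open whether they converge to something else. \citet{CM10} observe that average linkage is discontinuous on finite metric spaces. \citet{GRS19} bound the sum of squares of Ward's solution for well separated data, and prove that on the line it is within a constant factor of the optimum. We know of no result that decides whether Ward's two-cluster split of a uniform sample on $[0,1]$ tends to $1/2$.

We show that it does not, and that it tends to no other constant. The top of the dendrogram retains randomness of order one, although its clusters contain a positive fraction of the data. For densities that are positive and Lipschitz but not locally constant we prove a weaker statement, which excludes every polynomial rate of convergence. The uniform case is the relevant one for the procedure of \citet{A15}, because the depth of non-crossing curves is uniformly distributed whatever their law.

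The difficulty is that merges interact over long distances. Whether two clusters merge depends on whether one of them is first taken by its other neighbour, and so on, along a chain of decreasing costs. If the clusters arranged themselves in an almost periodic pattern, such chains could cross the sample and fix every boundary. This has to be excluded on all of the roughly $\log n$ scales between single observations and final clusters. Descending chains are familiar from nearest neighbour models \citep{HM96}. The solvable models of coarsening on the line \citep{DGY91,FMRT12} rely on independence of neighbouring lengths, which is not available here.

Our argument does not describe the law of the clusters. It shows that a long stretch on which merge costs decrease is unlikely to be followed, at a comparable scale, by a coarser stretch on which they increase. A block of data therefore stops chains in at least one of the two directions. By reflection symmetry it stops them in a prescribed direction with probability bounded below, and this is enough for an induction over scales.

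Section \ref{SecBackground} recalls the linkages and the depth similarity. Section \ref{SecResults} states the results and Section \ref{SecExample} illustrates them. Section \ref{SecConclusions} lists what remains open. The multiscale estimate and all proofs are in the Appendix.

\section{Hierarchical Clustering and Depth Similarity}
\label{SecBackground}

An agglomerative method starts from singletons and repeatedly merges the two clusters with the smallest cost $\Delta$. Ties are broken at random: every pair of clusters carries an independent uniform \emph{mark}, and the smaller mark wins. For a finite multiset $A\subset\mathbb R$, let $|A|$, $\bar A$ and $F_A$ be its size, mean and distribution function. We consider three costs:
\begin{align}
\Delta(A,B)&=\frac{|A||B|}{|A|+|B|}\,(\bar A-\bar B)^2 , \tag{L1}\\
\Delta(A,B)&=\frac{|A||B|}{|A|+|B|}\int (F_A-F_B)^2 , \tag{L2}\\
\Delta(A,B)&=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}|x-y| . \tag{L3}
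\end{align}
Cost (L1) gives Ward's method and (L3) gives average linkage. Cost (L2) gives Ward's method for the Hilbert distance $|x-y|^{1/2}$, and is equivalent to the energy linkage of \citet{SR05}. In all three cases the clusters consist of consecutive order statistics (Lemma \ref{LemMonotone}).

\begin{definition}[Boundaries]
Order the clusters of the $k$-cluster solution from left to right. For $1\le j<k$, the boundary $c_{n,j}$ is the proportion of the $n$ observations that lie in the first $j$ clusters. We write $\mathbf c_n=(c_{n,1},\dots,c_{n,k-1})$.
\end{definition}

Now let $Y$ be a random continuous function on a compact interval $T$, let $\lambda$ be Lebesgue measure on $T$ normalized to mass one, and let $\tau\in(0,\infty]$ be a constant.

\begin{definition}[Local Modified Half-Region Similarity, \citealt{A15}]
For two curves $x,y$ put $\chi=\ind(\|Y-x\|_\infty\le\tau,\ \|Y-y\|_\infty\le\tau)$ and
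\begin{align*}
\EL(x,y)&=\E\big[\chi\,\lambda\{t:Y(t)\ge\max(x(t),y(t))\}\big],\\
\HL(x,y)&=\E\big[\chi\,\lambda\{t:Y(t)\le\min(x(t),y(t))\}\big].
\end{align*}
The similarity is $ls(x,y)=\min(\EL(x,y),\HL(x,y))$, the local depth is $ld(x)=ls(x,x)$, and Gower's dissimilarity is
\[
d(x,y)=\big(ld(x)+ld(y)-2\,ls(x,y)\big)^{1/2}.
\]
The sample versions use the empirical law of $Y_1,\dots,Y_n$ in place of the law of $Y$.
\end{definition}

By Ward's method for $d$ we mean the minimum increase of the sum of squares in a Euclidean embedding of $d$. Such an embedding exists in the model studied below.

\section{Randomness of the Dendrogram}
\label{SecResults}

In the first two subsections $X_1,\dots,X_n$ are independent with a common density on $\mathbb R$, the cost is any of (L1)--(L3), and $k\ge2$ is fixed.

\subsection{Uniform data}

\begin{theorem}\label{TeoUniform}
Let the observations be uniform on an interval. Then every weak limit point of the laws of $\mathbf c_n$ has absolutely continuous marginals. In particular, no boundary converges in probability to a constant along any subsequence.
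\end{theorem}

Thus two independent samples, however large, give visibly different partitions. The theorem follows from a local bound which places no condition on the rest of the distribution.

\begin{proposition}\label{PropFlat}
Suppose that the density is a positive constant between the quantiles of order $p-3r$ and $p+3r$. Let $O\subset[p-r,p+r]$ be a finite union of intervals of total length $0<|O|\le r/3$. Then, with an absolute constant $C$,
\begin{equation}\label{EquFlat}
\limsup_{n\to\infty}\Pr(c_{n,j}\in O\text{ for some }j)\le Ck\,\frac{|O|}{r}\log\frac r{|O|}\ .
\end{equation}
If the support is also bounded, then for all sufficiently large $k$ no subsequence of $\mathbf c_n$ converges in probability to a constant.
\end{proposition}

The last statement covers all step densities. Hence the densities whose dendrogram has no deterministic limit are dense in $L^1$.

\subsection{Smooth densities}

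\begin{theorem}\label{TeoSmooth}
There is an absolute constant $\kappa$ with the following property. If the density is positive and Lipschitz near its quantile of order $p\in(0,1)$, then for every deterministic sequence $p_n\to p$,
\[
\Pr\Big(\min_j|c_{n,j}-p_n|\le(\log n)^{-\kappa}\Big)\longrightarrow0 .
\]
\end{theorem}

The proof gives $\kappa=160$, which we have not tried to optimize. Since $p_n$ is arbitrary, the theorem concerns fluctuations, and no bias correction can restore a polynomial rate.

\subsection{Clustering based on local half-region depth}

We consider a model that looks ideal for local depth.

\begin{definition}[Separated Groups of Non-Crossing Curves]\label{DefModel}
There are $G\in\{1,2\}$ groups, and the first has probability $\pi$ (so $\pi=1$ if $G=1$, and $0<\pi<1$ otherwise). In group $j$ we have $Y=y_j(\cdot,U)$, where $U$ is uniform on $(0,1)$ and $y_j(t,u)$ is strictly increasing in $u$ for every $t$. The sup distance between two such curves is at most $\tau$ within a group, and greater than $\tau$ between groups.
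\end{definition}

The case $G=1$, $\tau=\infty$ is the global modified half-region similarity of non-crossing curves.

\begin{proposition}\label{PropDepth}
In this model put $X_i=\pi-2\,ld(Y_i)$ in the first group and $X_i=\pi+2\,ld(Y_i)$ in the second. For both the population and the sample version,
\[
d(Y_i,Y_l)^2=\tfrac12|X_i-X_l| .
\]
For the population version the $X_i$ are independent and uniform on $(0,1)$. The law of the dissimilarity matrix then depends neither on the curves, nor on $\pi$, nor on whether there are one or two groups.
\end{proposition}

Ward's method for $d$ is therefore (L2) applied to the $X_i$, and the boundaries $\mathbf c_n$ are well defined.

\begin{theorem}\label{TeoDepth}
Consider Ward's method for $d$ in the model of Definition \ref{DefModel}.
\begin{enumerate}
\item[i.] For the population similarity, the conclusion of Theorem \ref{TeoUniform} holds. Suppose $G=2$, label each of the $k$ clusters by its majority group, and let $\mathrm{err}_{n,k}$ be the proportion of wrongly labelled curves. Then, for every fixed $k$,
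\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \Pr(\mathrm{err}_{n,k}\le\delta)=0 .
\]
\item[ii.] For the sample similarity with random tie-breaking, and every $k>G$, no subsequence of $\mathbf c_n$ converges in probability to a constant.
\end{enumerate}
\end{theorem}

\section{Example}
\label{SecExample}

Let $m$ be a continuous curve and let $Z$ have any continuous distribution on $[0,1]$. Take $Y=m+Z$ in one group and $Y=m+Z+\theta$ in the other, with equal probabilities, $\theta>2$ and $\tau=1$. The similarity is positive within groups and zero between them, so it identifies the groups exactly.

Gower's transformation loses this information. It places the shallow curves of both groups next to each other, and for the population similarity the two groups become the two halves of a uniform segment. The correct split is at $1/2$. By Theorem \ref{TeoDepth}, Ward's split stays at a random distance of order one from it, and the law of this distance does not depend on $\theta$.

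For a standard normal sample on the line, the optimal two-means boundary is within $O_P(n^{-1/2})$ of $1/2$. By Theorem \ref{TeoSmooth}, with probability tending to one Ward's boundary is more than $(\log n)^{-\kappa}$ away from $1/2$.

\section{Concluding remarks}
\label{SecConclusions}

For uniform data on the line, the boundaries found by Ward's method and by average linkage are not estimates of population quantities. The depth similarity of separated groups of non-crossing curves leads to exactly this situation.

Several questions remain open. For densities that are nowhere locally constant we have excluded polynomial rates, but not convergence itself. We have not shown that the limit law in Theorem \ref{TeoUniform} is unique. The proofs use the order of the line, and they do not cover higher dimensions, crossing curves or complete linkage. They also do not cover Ward's recursion applied to the unsquared $d$, a variant discussed by \citet{ML14} and used in the sample code of \citet{A15}.

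\appendix
\section*{Appendix}

Section \ref{SecLocal} describes the merges that can be determined from a part of the data. Section \ref{SecScales} proves the multiscale estimate, and Section \ref{SecProofs} deduces the results of Section \ref{SecResults}. The letters $c,C$ denote positive constants whose values may change.

\section{Local reductions}
\label{SecLocal}

\begin{lemma}\label{LemMonotone}
If $A<B<D$ are finite multisets, then $\Delta(A,D)>\min(\Delta(A,B),\Delta(B,D))$. Moreover $\Delta(A\cup B,D)>\Delta(B,D)$ and $\Delta(A,B\cup D)>\Delta(A,B)$.
\end{lemma}

\begin{proof}
For (L3) we have $\Delta(A,B)=\bar B-\bar A$ and the claims are clear. Otherwise $\Delta(A,B)=\|\mu_A-\mu_B\|^2/(|A|^{-1}+|B|^{-1})$, where $\mu_A$ is $\bar A$ or $F_A$, and in both cases $\langle\mu_A-\mu_B,\mu_B-\mu_D\rangle\ge0$. If $s$ denotes the minimum in the statement, then
\[
\|\mu_A-\mu_D\|^2\ge\|\mu_A-\mu_B\|^2+\|\mu_B-\mu_D\|^2\ge s\big(|A|^{-1}+2|B|^{-1}+|D|^{-1}\big),
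\]
which gives the first claim. Next, $\mu_{A\cup B}-\mu_D=\theta(\mu_A-\mu_B)+(\mu_B-\mu_D)$ with $\theta>0$. So the norm does not decrease while the size factor increases. The last claim is symmetric.
\end{proof}

Hence, once equal observations have been merged, only adjacent clusters merge; for (L1) see also \citet{GRS19}. Number the distinct values in increasing order. The \emph{cut} $i$ lies between the $i$th and the $(i+1)$st value, and $e_i$ is the gap there.

For integers $x<y<z$ let $\Delta(x,y,z)$ be the cost of merging the \emph{cells} $(x,y]$ and $(y,z]$. The \emph{key} of this triple is the pair (cost, mark), ordered lexicographically. The cost and key of a cut are those of the triple formed with its two current neighbours. The algorithm repeatedly removes the cut with the smallest key. This raises the costs of its neighbours and changes no other key, so cuts are removed in increasing order of key. The \emph{height} of a cut is its cost when removed, and the cut \emph{survives at} $t$ if its height exceeds $t$.

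Put $u=y-x$ and $v=z-y$. Let $h$ be the tent function that equals $1$ at $y$ and vanishes outside $(x,z)$. For simple observations, the three costs are respectively
\begin{equation}\label{EquCost}
\frac{uv}{u+v}\Big(\sum_i h(i)e_i\Big)^2,\qquad
\frac{uv}{u+v}\sum_i h(i)^2e_i,\qquad
\sum_i h(i)e_i .
\end{equation}
We write $\rho(x,y,z)$ for the sum that appears in \eqref{EquCost}. When all gaps equal one, the leading terms are
\[
f(u,v)=\frac{uv(u+v)}4,\qquad \frac{uv}3,\qquad\frac{u+v}2 .
\]
These functions are symmetric, have positive partial derivatives, and are homogeneous of degree $\beta=3,2,1$ respectively.

We use two models, indexed by $i\in\mathbb Z$, with independent marks on all triples. In the \emph{exponential model} the $e_i$ are independent standard exponentials. In the \emph{lattice model} $e_i=1$ and the cost is (L2), so that $\Delta=uv/3+1/6$ exactly. Both models are invariant under shifts and reflections. Intervals are intervals of integers, and the clustering of $[p,q]$ is that of the points $p+1,\dots,q$. Keys of triples in intervals with disjoint interiors are independent.

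\begin{definition}[Reduction]
Start with all cuts of a finite interval $I$. A cut is \emph{removable} if it and both its neighbours are interior to $I$, and its key is smaller than theirs. Remove removable cuts of cost at most $t$ until none is left, and call the remaining set $\Gamma_t(I)$. The interval $I$ is \emph{settled at} $t$ if some interior cut of $\Gamma_t(I)$ has cost greater than $t$.
\end{definition}

The first two parts of the next lemma are a local form of the reciprocal nearest neighbour principle \citep[see][]{M83}.

\begin{lemma}\label{LemReduction}
\begin{enumerate}
\item[a.] $\Gamma_t(I)$ does not depend on the order of removals. If $I\subset I'$ and $t\le t'$, then $\Gamma_{t'}(I')\cap I\subset\Gamma_t(I)$.
\item[b.] Perform any sequence of removals of removable cuts in $I$. In the clustering of any data set that contains the points of $I$ as consecutive values, with the same marks, each of these removals is a merge of the dendrogram. Each remaining interior cut has height at least its current cost.
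\item[c.] If $I$ is not settled at $t$, the keys of $\Gamma_t(I)$ first increase and then decrease (either part may be empty). A settled interval stays settled when it is enlarged or $t$ is lowered.
\item[d.] Every cut of $\Gamma_t(I)$ that lies between two subintervals settled at $t$ has cost greater than $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two removable cuts are not neighbours. Removing one leaves the other removable with the same triple. By induction on the number of cuts, all maximal sequences of removals use the same triples. Removals allowed for $(I,t)$ are allowed for $(I',t')$, and (a) follows.

For (b), apply the same argument to the whole data set, with $t=\infty$ and infinite keys at its two ends. The greedy algorithm is one maximal sequence, and the given removals begin another, along which costs can only increase.

If $I$ is not settled, then $\Gamma_t(I)$ has no removable cut at all. Its keys thus have no interior local minimum, and raising $t$ changes nothing. A cut of cost greater than $t$ in $\Gamma_t(I)$ stays in $\Gamma_t(I')$ with cost greater than $t$. This proves (c). Finally, if a cut between two such cuts had cost at most $t$, the one with the smallest key would be removable. This proves (d).
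\end{proof}

\section{The multiscale estimate}
\label{SecScales}

Clusters at height $\ell^\beta$ have about $\ell$ points. The next theorem says that they are determined by the data within distance of order $\ell$, uniformly over all scales.

\begin{theorem}\label{TeoSettled}
In both models, for all integers $\ell\ge1$ and all finite intervals $I$,
\[
\Pr(I\text{ is not settled at }\ell^\beta)\le Ce^{-c|I|/\ell}.
\]
\end{theorem}

\subsection{Sizes of the clusters}

Put $K=60$. Call an interval $V$ \emph{regular} at scale $\ell$ if $|\sum_{i\in E}(e_i-1)|\le\ell^{2/3}$ for all subintervals $E$. When $|V|=O(\ell)$, Bernstein's inequality shows that this fails with probability $O(e^{-c\ell^{1/3}})$. The level sets of $h$ are intervals. So for every triple in a regular interval,
\begin{equation}\label{EquRho}
\rho=\tfrac12(u+v)+O(\ell^{2/3})\ \text{ for (L1), (L3)},\qquad
\rho=\tfrac13(u+v)+O(\ell^{2/3})\ \text{ for (L2)}.
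\end{equation}

\begin{lemma}\label{LemSize}
There are constants $0<a<M$ such that the following holds for all large $\ell$, in the clustering of any interval $I$ with a regular subinterval $V$.
\begin{enumerate}
\item[i.] Every subinterval of $V$ of length $M\ell$ has an interior cut that survives at $(K\ell)^\beta$.
\item[ii.] Suppose that $y$ survives at $\ell^\beta$ and that $V$ contains $[y-\ell,y]\cap I$ and $[y,y+3M\ell]$. Then the cell ending at $y$ at height $\ell^\beta$ has size at least $a\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $b$ with $f(b,b)>K^\beta$, and put $M=80b$, $a=M^{-2}$.

(i) Suppose that no cut in the central half of the subinterval survives, and let $y$ be the last of them to be removed. One of its cells, say the left one, then has size at least $20b\ell$. For (L3) this forces a cost above $K\ell$, a contradiction.

For (L1) and (L2), the right cell has size $v<b\ell$, by the choice of $b$ and Lemma \ref{LemMonotone}. By \eqref{EquRho} the cost of $y$ is at least $(v/2)(5b\ell)^{\beta-1}$. If the cell beyond $z=y+v$ had size less than $b\ell$, the cost of $z$ would be at most $v(2b\ell)^{\beta-1}$, which is smaller than that of $y$. This is impossible. So after the removal of $y$ both cells of $z$ have size at least $b\ell$, and $z$ survives.

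(ii) Suppose that the size is $u<a\ell$. By (i), the three cells to the right of $y$ have size at most $M\ell$ up to height $\ell^\beta$. For (L1) and (L2) the cost of $y$ at that height is then at most $u(M\ell)^{\beta-1}<\ell^\beta$, a contradiction.

For (L3), all estimates that follow hold up to $O(\ell^{2/3})$, and a cost is half the sum of two sizes. Let $F$ be the cell to the right of $y$. At height $s\le\ell$ its size is at most $2s$. Since $y$ has not been removed and $u<\ell/10$, its size is also at least $2s-\ell/10$, even just before a merge at height $s$. So $F$ only absorbs cells of size at most $\ell/10$, and it must absorb one between heights $0.5\ell$ and $0.6\ell$. At that moment the cell beyond the absorbed one has size at least $0.9\ell$, since the cut between them has cost at least $0.5\ell$. Hence $F$ absorbs nothing more up to height $\ell$. Its size is then at most $1.2\ell$ and at least $1.9\ell$, a contradiction.
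\end{proof}

\subsection{Monotone stretches do not reverse}

A \emph{run} is a set of cuts, with consecutive spacings in $[a\ell,M\ell]$, whose consecutive triples have strictly monotone keys. A \emph{reversal} is a pair of runs with the same end points, at distance at least $H\ell$, such that one run is contained in the other, one is increasing, and the other is decreasing.

\begin{lemma}\label{LemPeriodic}
Consider two nested partitions of a real interval of length at least $H$, with all cell lengths in $[a,M]$. Let $a_i$ be the fine lengths, $b_j$ the coarse lengths, and $n_j$ the number of fine cells in coarse cell $j$. Suppose that $a_{i+2}\ge a_i$ and $b_{j+2}\le b_j$ throughout. For large $H$ there are $8m+1$ consecutive coarse cells, where $m=\lfloor c_1H\rfloor$ and $c_1=c_1(a,M)>0$, on which all three sequences have period two.
\end{lemma}

\begin{proof}
If $n_{j+2}>n_j$, then coarse cell $j+2$ properly contains the fine cells of coarse cell $j$ shifted by an even number of places. This gives $b_{j+2}>b_j$. Hence $n_{j+2}\le n_j$, with strict inequality at most $2M/a$ times.

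There are at least $H/M$ coarse cells, so $n_j$ has period two on a stretch of at least $cH$ of them. Put $P=n_j+n_{j+1}$ there. Coarse cell $j+4$ is cell $j$ shifted by $2P$ fine cells, so
\begin{equation}\label{EquShift}
(b_{j+4}-b_{j+2})+(b_{j+2}-b_j)=\sum_{i\text{ in cell }j}\ \sum_{q=0}^{P-1}(a_{i+2q+2}-a_{i+2q}).
\end{equation}
The terms on the left are nonpositive and those on the right are nonnegative. So all of them vanish.
\end{proof}

Let $H\ge2M$ be an integer and let $L\ge(4H+6M)\ell$ be even. Consider the \emph{block} $I=[0,3L]$ and its central subintervals $U$ and $V$ of lengths $4H\ell$ and $(4H+6M)\ell$. Put $t=\ell^\beta$. Let $\mathcal A$ be the event that $[0,L]$ and $[2L,3L]$ are settled at $t$ and that $V$ is regular. By Lemmas \ref{LemReduction} and \ref{LemSize}, on $\mathcal A$ the cuts of $\Gamma_t(I)\cap U$ have cost greater than $t$ and are at least $a\ell$ apart.

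\begin{lemma}\label{LemReversal}
One can choose $H$ so that, for all large $\ell$ and all $L$ as above, the probability that $\mathcal A$ holds and $\Gamma_t(I)\cap U$ contains a reversal is at most $1/10$.
\end{lemma}

\begin{proof}
By reflection, at the price of a factor two, we may assume that the finer run is the increasing one.

\emph{Lattice model.} The cost is a symmetric, strictly increasing function of the two sizes, so Lemma \ref{LemPeriodic} applies after division by $\ell$. It yields $m$ consecutive triples of equal cost in the fine run, and their marks must increase. These triples are determined by the first three cuts, for which there are at most $(4H/a+1)^3$ choices in $\Gamma_t(I)\cap U$. Their cost exceeds $t$, whereas $\mathcal A$ and $\Gamma_t(I)$ depend only on marks of triples of cost at most $t$. The probability is thus at most $(4H/a+1)^3/m!$, which tends to zero as $H\to\infty$.

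\emph{Exponential model.} We bound the probability that the integers of $U$ contain any reversal. Shift $U$ to $[0,4H\ell]$, measure positions in units of $\ell$, and put $W_\ell(s)=\ell^{-1/2}\sum_{1\le i\le\ell s}(e_i-1)$. Along any sequence $\ell\to\infty$, the theorems of Donsker and Skorokhod allow us to assume that $W_\ell$ converges uniformly, almost surely, to a Brownian motion $W$. By \eqref{EquCost}, uniformly over triples with $u,v\in[a,M]$,
\begin{equation}\label{EquExpansion}
\ell^{-\beta}\Delta=f(u,v)+\ell^{-1/2}\Big(\int\psi\,dW+o(1)\Big).
\end{equation}
Here $\psi$ is $uv\,h$, $uv\,h^2/(u+v)$ or $h$ respectively, and $\int\psi\,dW=-\int\psi'W$. At distance $s\in(0,u)$ from the left end of the triple, $\psi/\partial_1f(u,v)$ equals respectively
\begin{equation}\label{EquKernel}
\frac{4s}{2u+v},\qquad\frac{3s^2}{u(u+v)},\qquad\frac{2s}u .
\end{equation}

Suppose that reversals occur for infinitely many $\ell$. Pass to a subsequence along which the nesting pattern is constant and all cuts converge. Write $a_i^\ell,b_j^\ell$ for the fine and coarse lengths, and $a_i,b_j$ for their limits. By \eqref{EquExpansion} and the symmetry of $f$, the limits satisfy the assumptions of Lemma \ref{LemPeriodic}. We work on the periodic stretch that it provides. The $n_j$ are not all equal to one there, since the same keys cannot both increase and decrease. Number $8m$ consecutive coarse cells from zero so that $n_0\ge2$.

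Let $\psi_i$ be the kernel of the limiting fine cells $i,i+1$, and put
\[
N_i=\frac1{\partial_1f(a_i,a_{i+1})}\int(\psi_i-\psi_{i+1})\,dW .
\]
Define $N'_j$ in the same way from the coarse cells. Both $a^\ell_{i+2}-a^\ell_i$ and $b^\ell_{j+2}-b^\ell_j$ tend to zero. Monotonicity of the two runs, \eqref{EquExpansion} and the mean value theorem therefore give
\[
\liminf\sqrt\ell\,(a^\ell_{i+2}-a^\ell_i)\ge N_i,\qquad
\limsup\sqrt\ell\,(b^\ell_{j+2}-b^\ell_j)\le N'_j .
\]
Identity \eqref{EquShift} also holds before the limit. Hence
\begin{equation}\label{EquSign}
Z_j:=N'_j+N'_{j+2}-\sum_{i\text{ in cell }j}\ \sum_{q=0}^{P-1}N_{i+2q}\ \ge\ 0,\qquad j=0,8,\dots,8(m-1).
\end{equation}

These variables are defined by the same formula for every choice of the parameters: a starting point in $[0,4H]$, two alternating fine lengths $u,v\in[a,M]$, and two alternating counts $2\le n_0\le M/a$ and $1\le n_1\le M/a$. Fix the parameters. Then $Z_j$ is a Wiener integral over the coarse cells $j,\dots,j+4$, so the $m$ variables in \eqref{EquSign} are independent, identically distributed and centered Gaussian.

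They are also nondegenerate. On the first fine cell only $N_0'$ and the first $N_i$ contribute to $Z_0$. Their kernels there are given by \eqref{EquKernel}, with lengths $(b_0,b_1)$ and $(u,v)$. They differ because $b_0\ge u+v$. By compactness, the variance is at least some $\sigma^2>0$ that does not depend on the parameters or on $H$.

All the partitions lie in $[0,CH]$. As $H\to\infty$, the event $\sup_{[0,CH]}|W|\le H$ has probability tending to one. On it, each $Z_j$ is a $CH^2$-Lipschitz function of the three continuous parameters. So \eqref{EquSign} implies that all $Z_j\ge-1$ at some point of a fixed net of size $O(H^7)$. By Fatou's lemma, with $\Phi$ the standard normal distribution function,
\[
\limsup_{\ell\to\infty}\Pr(\text{reversal})\le CH^7\Phi(1/\sigma)^m+2\Pr\Big(\sup_{[0,CH]}|W|>H\Big).
\]
This tends to zero as $H\to\infty$.
\end{proof}

\subsection{Induction over scales}

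\begin{proof}[Proof of Theorem \ref{TeoSettled}]
Fix $H$ as in Lemma \ref{LemReversal}. Take $\ell_0$ so large that, for $\ell\ge\ell_0$, Lemmas \ref{LemSize} and \ref{LemReversal} apply and $V$ is regular with probability at least $0.9$. Let $p(L,\ell)$ be the probability that $[0,L]$ is not settled at $\ell^\beta$. For $\ell\ge\ell_0$ and even $L\ge(4H+6M)\ell$, we claim that
\begin{equation}\label{EquStep}
p(L,\ell)\le0.1\quad\Longrightarrow\quad p(KL,K\ell)\le0.1 .
\end{equation}

Put $t=\ell^\beta$ and $t'=(K\ell)^\beta$. Call a block $I$ \emph{good} if $\mathcal A$ holds and $\Gamma_t(I)\cap U$ contains no reversal. This has probability at least $0.6$. If $I$ is good and $I'\supset I$, the spacings of $\Gamma_{t'}(I')\cap U$ lie in $[a\ell,M\ell]$. Indeed, this set is contained in $\Gamma_t(I)$, and it contains all cuts of $U$ that survive at $t'$ in the clustering of $I'$. For the same reason its cuts in either half of $U$ span at least $(2H-2M)\ell\ge H\ell$.

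Call a good block \emph{descending} if it is settled at $t'$, or if the cuts of $\Gamma_{t'}(I)$ in one of the halves of $U$ form a decreasing run. Define \emph{ascending} in the same way with an increasing run. By Lemma \ref{LemReduction}c, every good block is ascending or descending. Reflection exchanges the two events, so each has probability at least $0.3$.

The interval $I'=[0,KL]$ consists of twenty independent blocks. Suppose that it is not settled at $t'$. Then no block is settled at $t'$. Also, the keys of $\Gamma_{t'}(I')$ either increase throughout the left half of $I'$ or decrease throughout its right half. In the first case no block $I$ of the left half is descending, because $\Gamma_{t'}(I')\cap I\subset\Gamma_{t'}(I)$ would give a reversal. In the second case no block of the right half is ascending. Thus $p(KL,K\ell)\le2(0.7)^{10}<0.1$, which proves \eqref{EquStep}.

To start the induction we check that $p(L,\ell_0)\to0$ as $L\to\infty$. In the exponential model, a single sufficiently large gap makes an interval settled. In the lattice model, the reduction of an unsettled interval has cells of bounded size and boundedly many possible costs, which first increase and then decrease. So it contains $m'=\lfloor cL\rfloor$ consecutive triples with equal costs and monotone marks, where $c$ depends on $\ell_0$. These are determined by three cuts, so the probability is at most $2(L+1)^3/m'!$, which tends to zero.

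Choose an admissible $L_0$ with $p(L_0,\ell_0)\le0.1$. Then $p(K^jL_0,K^j\ell_0)\le0.1$ for all $j\ge0$. Given $\ell$, take the least $j$ with $K^j\ell_0\ge\ell$. An interval $I$ contains $\lfloor|I|/(K^jL_0)\rfloor$ independent intervals of length $K^jL_0$, and Lemma \ref{LemReduction}c completes the proof.
\end{proof}

Let $\Xi_t$ be the set of cuts that have cost greater than $t$ in $\Gamma_t(I)$ for some finite $I$. It is a stationary subset of $\mathbb Z$. Any finite number of its points survive at $t$ in the clustering of one large interval. So for $t=\ell^\beta$, Lemma \ref{LemSize} shows that $\Xi_t$ has at most $1+1/a$ points in $[1,\ell]$, unless $[-\ell,(3M+1)\ell]$ is irregular. Taking expectations gives
\begin{equation}\label{EquIntensity}
\Pr(i\in\Xi_{\ell^\beta})\le C/\ell\qquad\text{for all } i\in\mathbb Z,\ \ell\ge1 .
\end{equation}

\section{Proofs}
\label{SecProofs}

Let $Q$ be the quantile function. In the exponential model put $S_i=e_0+\dots+e_{i-1}$, and represent the order statistics as $X_{(i)}=Q(S_i/S_{n+1})$. We omit roundings to integers.

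\medskip
\begin{proof}[Proof of Proposition \ref{PropFlat}]
Let $I=n[p-2r,p+2r]$. With probability tending to one, the sample gaps in $I$ are a common multiple of the $e_i$. We rescale the sample so that they are equal to the $e_i$. Put $\ell=\varepsilon n$ and $t=\ell^\beta$.

Split $n[p-2r,p-r]$ into $k$ equal intervals. By Theorem \ref{TeoSettled}, these intervals and $n[p+r,p+2r]$ are all settled at $t$, except with probability $Cke^{-cr/(k\varepsilon)}$. In that case at least $k$ cuts of the sample survive at $t$, by Lemma \ref{LemReduction}b. So all cuts of the $k$-cluster solution survive at $t$. Those in $nO$ belong to $\Gamma_t(I)$, and hence to $\Xi_t$ by Lemma \ref{LemReduction}d. By \eqref{EquIntensity}, the left side of \eqref{EquFlat} is at most
\[
Cke^{-cr/(k\varepsilon)}+C|O|/\varepsilon .
\]
The choice $\varepsilon=cr/(k\log(r/|O|))$ gives \eqref{EquFlat}.

Now let the support be bounded. Fix $\varepsilon$ so small that $n[p-r/2,p+r/2]$ is settled at $t$ with probability at least $1/2$. In the original units, $t$ is of order $n$ for (L1) and (L2), and of order one for (L3). In the first two cases the heights add up to the total sum of squares, which is $O(n)$. In the third, consecutive cluster means at height $t$ differ by more than $t$. So with probability tending to one the number of surviving cuts is below a constant $k_0$. For $k>k_0$, some boundary lies in $[p-r/2,p+r/2]$ with probability at least $1/2-o(1)$. A constant limit of $\mathbf c_n$ would have a coordinate in this interval, contrary to \eqref{EquFlat}.
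\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoUniform}]
By the portmanteau theorem, \eqref{EquFlat} bounds the mass that a limiting marginal gives to finite unions of open intervals, and hence to open subsets of $(p-r,p+r)$. So the marginals are absolutely continuous on $(0,1)$.

It remains to exclude mass at the end points. Take $\ell=\varepsilon n$ with $\varepsilon$ small. As above, all cuts of the $k$-cluster solution survive at $\ell^\beta$, except with probability $Cke^{-c/(k\varepsilon)}$. The interval $[0,n]$ is regular with probability tending to one. Lemma \ref{LemSize}ii and its reflection then place all boundaries in $[a\varepsilon,1-a\varepsilon]$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoSmooth}]
We show that in a window of $n/(\log n)^C$ observations the variation of the density changes no merge. Put
\[
\Lambda=\log n,\qquad R=n\Lambda^{-155},\qquad I=[np_n-R,np_n+R],\qquad\ell_*=R/\Lambda^2 .
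\]
Let $\Omega_n$ be the event that $|\sum_{i\in E}(e_i-1)|\le\Lambda^2\sqrt{|E|}$ for all intervals $E\subset[0,n]$, with $|E|$ the number of terms. Its probability tends to one. On $\Omega_n$, intervals of length $O(\ell)$ are regular at every scale $\ell\ge\Lambda^{13}$.

The sample gaps in $I$ are $\gamma_ie_i$, where $\gamma_i=Q'(\xi_i)/S_{n+1}$ and $\xi_i$ lies between $S_i/S_{n+1}$ and $S_{i+1}/S_{n+1}$. Since $\log Q'$ is Lipschitz near $p$, on $\Omega_n$ we have
\begin{equation}\label{EquDistortion}
|\log(\gamma_i/\gamma_j)|\le C\Lambda^2|i-j|/n,\qquad i,j\in I .
\end{equation}
Unless we say otherwise, costs refer to the gaps $e_i$, and survival refers to the clustering of $[0,n]$ with these gaps.

Carry out the reduction of $I$, first up to $\ell_*^\beta$ and then up to $(4\ell_*)^\beta$. The removal of $y$ between $x$ and $z$ involves a comparison with the triple $(w,x,y)$, and a symmetric one on the right. Call the first comparison \emph{fragile} if
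\[
1\le\frac{\Delta(w,x,y)}{\Delta(x,y,z)}\le\exp\big(C_1\Lambda^2(z-w)/n\big),
\]
and likewise for the second. The upper bound is $1+o(1)$. For a suitable $C_1$, \eqref{EquDistortion} shows that a comparison which is not fragile has the same outcome for the sample gaps. We bound the probability that $\Omega_n$ holds and some comparison is fragile. It suffices to treat comparisons on the left.

\emph{Small scales.} Suppose that $\Delta(x,y,z)\le(2\Lambda^{15})^\beta$, and put $D=\Lambda^{30}$. Lemma \ref{LemSize}i gives $z-x\le C\Lambda^{15}$. Fragility and \eqref{EquCost} give $\rho(w,x,y)\le CD$, so $z-w\le CD$ on $\Omega_n$. There are $O(RD^3)$ such quadruples. The gap $e_x$ has coefficient one in $\rho(w,x,y)$ and does not enter $\Delta(x,y,z)$. Given the other gaps, fragility confines $e_x$ to an interval of length $CD^2\Lambda^2/n$. The total probability is $O(RD^5\Lambda^2/n)=O(\Lambda^{-3})$.

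\emph{Large scales.} Suppose that $\ell^\beta<\Delta(x,y,z)\le(2\ell)^\beta$, where $\ell\ge\Lambda^{15}$ is a power of two. The cuts $x,y,z$ survive at $\ell^\beta$, and Lemma \ref{LemSize} gives $y-x,\ z-y\in[a\ell,M\ell]$. On $\Omega_n$, costs of cells with sizes of order $\ell$ equal $f$ up to a relative error $O(\Lambda^2/\sqrt\ell)$. Fragility and Lemma \ref{LemMonotone} therefore give $a\ell/2\le x-w\le C\ell$. With $\eta=\Lambda^2\ell/n$, they then give
\[
|(x-w)-(z-y)|\le C(\eta\ell+\Lambda^2\sqrt\ell).
\]
There are $O(R\ell^2(\eta\ell+\Lambda^2\sqrt\ell))$ quadruples with these properties.

Put $\ell'=\ell/\Lambda^2$ and $t'=(\ell')^\beta$. The cell $(w,x]$ is a cluster of the dendrogram and has size greater than $M\ell'$. So it is formed above height $t'$, and all four cuts survive at $t'$. Hence each of them satisfies the local event
\[
E_i=\big\{i\in\Gamma_{t'}([i-a\ell/10,\ i+a\ell/10])\big\}.
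\]
If $E_i$ holds and both halves of this interval are settled, then $i\in\Xi_{t'}$. By Theorem \ref{TeoSettled} and \eqref{EquIntensity},
\[
\Pr(E_i)\le C/\ell'+Ce^{-c\Lambda^2}\le C\Lambda^2/\ell .
\]

For a fixed quadruple, the four events are independent of one another and of the gaps in the middle third of $(w,x)$. These gaps do not enter $\Delta(x,y,z)$, and they have coefficients at least $1/9$ in $\rho(w,x,y)$. Their sum has a gamma density bounded by $C/\sqrt\ell$ and is independent of their proportions. Given these proportions, all other gaps and the marks, fragility confines the sum to an interval of length $C\eta\ell$. The probability at scale $\ell$ is thus at most
\[
CR\ell^2(\eta\ell+\Lambda^2\sqrt\ell)\Big(\frac{\Lambda^2}\ell\Big)^4\min(1,\eta\sqrt\ell)\le\frac{CR\Lambda^{12}}n .
\]
There are $O(\Lambda)$ scales. So with probability tending to one no comparison is fragile, and the whole sequence of removals is also allowed for the sample gaps.

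\emph{Conclusion.} Rescale the sample so that its costs in $I$ lie strictly between one half and twice the costs for the $e_i$, which is possible by \eqref{EquDistortion}. Put $t=\ell_*^\beta$. With probability tending to one, $k$ equal parts of the first quarter of $I$, and the last quarter of $I$, are settled at $(4\ell_*)^\beta\ge4t$. By Lemma \ref{LemReduction}b, at least $k$ cuts then have sample height greater than $2t$. On the other hand, cuts of $I$ outside $\Gamma_t(I)$ have sample height at most $2t$.

Hence the cuts of the $k$-cluster solution in the central half of $I$ belong to $\Gamma_t(I)$, and so to $\Xi_t$. By \eqref{EquIntensity}, the probability that $\Xi_t$ has a point within $n\Lambda^{-160}$ of $np_n$ is $O(n\Lambda^{-160}/\ell_*)=O(\Lambda^{-3})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDepth}]
For curves from different groups $\chi=0$, so $ls=0$. Now take curves $x,y$ with parameters $u\le v$ in a group of probability $\omega$. Then $\chi$ is the indicator of this group, $\EL=\omega(1-v)$ and $\HL=\omega u$. Hence $ld(x)=\omega\min(u,1-u)$ and
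\[
ls(x,y)=\omega\min(u,1-v)=\min(ld(x),ld(y)).
\]
In the sample version, the curve of rank $q$ in a group of size $n_j$ has depth $\min(q,n_j+1-q)/n$, and again $ls=\min(ld(x),ld(y))$ within groups.

So $d^2$ is the absolute difference of the depths within a group and their sum between groups, which is the stated formula. The population depth is uniform on $(0,\omega/2)$ given the group. Thus $X_i$ is uniform on $(0,\pi)$ with probability $\pi$, and uniform on $(\pi,1)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoDepth}]
(i) Theorem \ref{TeoUniform} applies with cost (L2), by Proposition \ref{PropDepth}. The first group consists of the $n_1$ smallest $X_i$, and $n_1/n\to\pi$. Let $\delta$ be small. If no boundary is within $2\delta$ of $\pi$, one cluster contains at least $(2\delta-o_P(1))n$ curves of each group. The claim about $\mathrm{err}_{n,k}$ now follows from \eqref{EquFlat}.

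(ii) Condition on the group sizes. On each side of $\pi$ the values $X_i$ are equally spaced, and each occurs twice, except possibly the extreme one. After equal values have been merged, the costs on each side are a constant multiple of those of the lattice model, away from that extreme value. The proof of \eqref{EquFlat} uses only Lemma \ref{LemReduction}, Theorem \ref{TeoSettled} and \eqref{EquIntensity}. It therefore applies near every $p\in(0,1)\setminus\{\pi\}$.

That proof also shows that the last $k-1$ heights are at least $\varepsilon n$, with probability arbitrarily close to one for small $\varepsilon$ and large $n$. Since $\Delta(A,B)\le2\min(|A|,|B|)$ here, each of the $k$ clusters then has at least $\varepsilon n/2$ members. A constant subsequential limit of $\mathbf c_n$ would thus consist of $k-1$ distinct points of $(0,1)$. As $k>G$, one of them would differ from $\pi$, contrary to \eqref{EquFlat}.
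\end{proof}

\end{document}
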